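# Structure identification for generalized varying coefficient partially linear models with an unknown link and binary covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well constant coefficients can be separated from varying ones when the link is unknown. The model has a fixed number of binary covariates, an increasing baseline curve, coefficients of Hölder smoothness $r\ge2$, and an increasing link of smoothness $s\ge r$. At least $k\ge2$ coefficients, in unknown positions, are nonzero constants no larger than half the range of the baseline. The smallest detectable variation of a coefficient depends on the arithmetic of these $k$ constants. If their ratios are rational, it does not tend to zero. If the ratios are badly approximable, we determine it up to constant factors. It is the known-link rate $n^{-2r/(4r+1)}$ plus a term equal to $n^{-s/(2s+2/(k-1))}$ for $k\le4$, to $(\sqrt{\log n}/n)^{2s/(4s+1)}$ for $k=5$, and to zero for $k\ge6$. The same exponents hold for almost all values of the constants. The lower bounds are proved for Bernoulli, Poisson and normal responses. The upper bounds allow any response with bounded conditional variance.

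**Keywords:** Diophantine approximation, Minimax separation rate, Structure identification, Unknown link.

**Mathematics Subject Classification (2010):** 62G10, 62G08, 62C20, 11J13.

## 1. Introduction

Consider a response $Y$, covariates $\mathbf X=(X_1,\dots,X_p)^\top$ and an index $T\in[0,1]$, such as age, satisfying

$$g\big(E(Y|\mathbf X,T)\big)=\phi_0(T)+\sum_{j=1}^p\phi_j(T)X_j. \tag{1.1}$$

Let $S_1$ be the set of $j\ge1$ for which $\phi_j$ is constant, let $S_2$ be its complement in $\{1,\dots,p\}$, and put $\gamma_j=\phi_j-\int_0^1\phi_j$. Structure identification for this generalized varying coefficient partially linear model (GVCPLM) is the recovery of $S_1$ from $n$ independent observations.

Wang, Wang and Amin (2018)[15] use splines, quasi-likelihood and the group SCAD penalty for this purpose. Their selection theorem assumes a known link $g$. For fixed $p$ and the best spline dimension, it requires $\min_{j\in S_2}\|\gamma_j\|_2\gg n^{-r/(2r+1)}$. In their analysis of burn data, the two binary covariates, sex and oxygen, are found to have constant effects. However, an effect that is constant on one link scale may vary on another. We ask how far their signal condition and the assumption of a known link can be relaxed when all covariates are binary.

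Li, Ke and Zhang (2015)[10] and Lian, Meng and Zhao (2015)[11] treat structure identification in high dimensions, also with a known link. The usual rate for a nonparametric test of constancy is
$$\eta_n=n^{-2r/(4r+1)}$$
(Ingster and Suslina 2003[5]; Fan, Zhang and Zhang 2001[3]). Kuruwita, Kulasekera and Gallagher (2011)[7] and Lin et al. (2022)[12] estimate varying coefficients under an unknown link. For additive models with continuously distributed covariates, Horowitz and Mammen (2007)[4] show that an unknown link does not slow estimation. We know of no earlier minimax separation rate for structure identification with an unknown link.

We find this rate for binary covariates and fixed $p$. We assume that $\phi_0$ is increasing, that the link has smoothness $s\ge r\ge2$, and that $k$ constant effects, each at most half the range of $\phi_0$, have badly approximable ratios. For $s=r$, Theorem 2.6 gives the following.

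| $k$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| Minimax rate | $n^{-\frac r{2r+2}}$ | $n^{-\frac r{2r+1}}$ | $n^{-\frac{3r}{6r+2}}$ | $\eta_n(\log n)^{\frac r{4r+1}}$ | $\eta_n$ |

In this setting, once the link is unknown, the signal condition of [15] is insufficient for every procedure when $k=2$. It has exactly the right order when $k=3$, and it can be improved by a power of $n$ when $k\ge4$. Six constant effects are necessary and sufficient for the known-link rate. The obstruction is a ripple in the link that is nearly periodic under all $k$ effects. Such a ripple turns a further constant coefficient into a varying one and barely changes the distribution of the data.

Several ingredients have precedents. Transformations that make curves parallel were studied by Levine (1970)[9], and our link-free contrast is a cancellation condition of the kind used by Luce and Tukey (1964)[13]. D'Haultfœuille and Février (2015)[2] obtain identification from the orbits generated by a discrete variable. Johnstone and Raimondo (2004)[6] show that Diophantine approximation governs estimation in boxcar deconvolution. The quantity $\nu$ below is familiar from testing in linear inverse problems (Laurent, Loubes and Marteau 2012[8]). In those inverse problems the operator is known, whereas here it depends on the unknown link, baseline and effects.

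Section 2 presents the procedure and proves the bounds. Section 3 gives examples, and Section 4 concludes.

## 2. Identification for the GVCPLM without the Link

### 2.1. Conditions and Diophantine Approximation

Fix integers $k\ge2$ and $p\ge k+1$, and real numbers $s\ge r\ge2$ and $M$. Write $F=g^{-1}$, and for $x\in\{0,1\}^p$ put $\lambda_x=\phi_0+\sum_jx_j\phi_j$ and $\mu_x=F\circ\lambda_x$. The symbol $\|\cdot\|$ denotes the $L^2$, Euclidean or operator norm, and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. The Hölder norm $\|\cdot\|_{(r)}$ controls $\lceil r\rceil-1$ derivatives, the last with Hölder exponent $r+1-\lceil r\rceil$.

Let $\mathcal B$ be a nonempty subset of $\mathcal B_0=\{b\in\mathbb R^k:1/M\le|b_i|\le1/2\}$. We use the following conditions.

- (A1) $(\mathbf X,T)$ has a fixed density on $\{0,1\}^p\times[0,1]$ with values in $[1/M,M]$.
- (A2) The conditional law of $Y$ belongs to one fixed family: Bernoulli, Poisson, or normal with unit variance. Its variance function satisfies $V\circ F\le M$.
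- (A3) On $[-p,p+1]$, $\|F\|_{(s)}\le M$ and $F'\ge1/M$.
- (A4) $\|\phi_j\|_{(r)}\le M$ and $\|\phi_j\|_\infty\le1$ for all $j$. Also $\phi_0(0)=0$, $\phi_0(1)=1$ and $\phi_0'\ge1/M$.
- (A5) For some ordered $k$-tuple $A$ of distinct elements of $S_1$, $(\phi_i)_{i\in A}\in\mathcal B$.
- (A6) $\|\gamma_j\|\ge\rho$ for all $j\in S_2$.

The endpoint values of $\phi_0$ fix the location and scale of the link. Let $F_0$ be the canonical inverse link of the family. We take $M$ so large that $F_0$ and $\phi_0(t)=t$ satisfy (A2)–(A4) with $M/2$ in place of $M$.

Let $\Theta(\mathcal B,\rho)$ be the set of parameters $(F,\phi_0,\dots,\phi_p)$ satisfying these conditions. For fixed $\alpha\in(0,1/2)$, the minimax separation is
$$\rho_n^*(\mathcal B)=\inf\Big\{\rho>0:\ \inf_{\widehat S_1}\sup_{\Theta(\mathcal B,\rho)}\Pr(\widehat S_1\ne S_1)\le\alpha\Big\}.$$
Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the parameter.

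For $b\in\mathcal B_0$ define
$$\epsilon_m(b)=\max_{i\le k}\operatorname{dist}(mb_i/b_1,\mathbb Z),\qquad \mathcal D(\tau,\kappa)=\{b\in\mathcal B_0:\epsilon_m(b)\ge\kappa m^{-\tau}\text{ for all }m\ge1\}.$$
Put $\tau_k=1/(k-1)$. We call $b$ *badly approximable* if $b\in\mathcal D(\tau_k,\kappa)$ for some $\kappa>0$. The following facts are classical (Cassels 1957[1]).

- (D1) For every $b$ and $K\ge1$, some $1\le m\le K$ has $\epsilon_m(b)\le2K^{-\tau_k}$ (Dirichlet).
- (D2) For almost every $b$ and every $\tau>\tau_k$, $b\in\mathcal D(\tau,\kappa)$ for some $\kappa>0$. If the ratios $b_i/b_1$ form a basis of a real number field of degree $k$, then $b$ is badly approximable.
- (D3) If $b$ is badly approximable, then $\operatorname{dist}(\sum_{i\ge2}z_ib_i/b_1,\mathbb Z)\ge c_b\|z\|^{-(k-1)}$ for all nonzero $z\in\mathbb Z^{k-1}$ (Khintchine's transference principle).

For an integer $K\geq1$, put
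$$\epsilon=\inf_{b\in\mathcal B}\min_{1\le m\le K}\epsilon_m(b),\qquad \nu=\sup_{b\in\mathcal B}\Big(\sum_{m=1}^K\epsilon_m(b)^{-4}\Big)^{1/2},\qquad \varrho=\eta_n+K^{-s}+\sqrt{\nu/n}. \tag{2.1}$$
We use these quantities only when $\epsilon>0$. Since $\nu\ge\epsilon^{-2}$, we have $\epsilon\varrho\ge n^{-1/2}$.

Given $b\in\mathcal B$, let $\ell=|b_1|$, $J_i=\{y\in[0,1]:y+b_i\in[0,1]\}$ and $\mathcal H=\prod_{i\le k}L^2(J_i)$. Define $\nabla:L^2[0,1]\to\mathcal H$ by $(\nabla v)_i(y)=v(y)-v(y+b_i)$. The next lemma bounds a function in terms of these differences. We regard $\mathbb C$ as $\mathbb R^2$.

**2.1. Lemma.** *There is a linear map $\mathcal R:\mathcal H\to\mathbb C^{kK}$, depending only on $b$ and $K$, with $\|\mathcal R\|\le C/\epsilon$ and $\|\mathcal R^*\mathcal R\|_{HS}\le C\nu$, such that*
$$\|v\|\le C\big\{\|\mathcal R\nabla v\|+\|\nabla v\|+\|v-v_1\|+K^{-1/2}\|v_1\|_\infty+K^{-1}\|v_1'\|\big\}$$
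*for every real $v\in L^2[0,1]$ with $\int_0^\ell v=0$ and every Lipschitz function $v_1$.*

*Proof.* Let $v^\circ$ be the $\ell$-periodic extension of $v|_{[0,\ell)}$. Telescoping over at most $M$ periods gives $v-v^\circ=\mathcal S(\nabla v)_1$, where $\mathcal S$ is linear and $\|\mathcal S\|\le C$. Hence $\mathcal Ef=f-\nabla\mathcal Sf_1$ defines a bounded operator on $\mathcal H$ with $\mathcal E\nabla v=\nabla v^\circ$.

Since $|J_i|\ge1/2\ge\ell$, the interval $J_i$ has an initial segment $J_i^\circ$ of length $\ell$. Set
$$(\mathcal Rf)_{i,m}=\frac1{\ell\,\epsilon_m(b)}\int_{J_i^\circ}(\mathcal Ef)_i(y)\,e^{-2\pi\mathrm imy/\ell}\,dy,\qquad i\le k,\quad 1\le m\le K.$$
By Bessel's inequality, $\mathcal R\mathcal R^*\preceq C\operatorname{diag}(\epsilon_m(b)^{-2})$. This gives both norm bounds.

Let $c_m$ be the Fourier coefficients of $v^\circ$. Then $c_0=0$, $c_{-m}=\bar c_m$, and
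$$(\mathcal R\nabla v)_{i,m}=(1-e^{2\pi\mathrm imb_i/\ell})\,c_m/\epsilon_m(b).$$
As $|1-e^{2\pi\mathrm ix}|\ge4\operatorname{dist}(x,\mathbb Z)$, we get $\sum_{|m|\le K}|c_m|^2\le\|\mathcal R\nabla v\|^2$. Integration by parts in the Fourier coefficients of $v_1|_{[0,\ell)}$ gives
$$\sum_{|m|>K}|c_m|^2\le C\big\{\|v-v_1\|^2+K^{-1}\|v_1\|_\infty^2+K^{-2}\|v_1'\|^2\big\}.$$
Parseval's identity and $\|v-v^\circ\|\le C\|\nabla v\|$ complete the proof. □

### 2.2. Approach

Let the subscripts $0,i,j,ij$ stand for the covariate patterns $0,e_i,e_j,e_i+e_j$, where $e_i$ is a unit vector. Suppose that $\mu_i(t)=\mu_0(t^*)$. Then, whatever the link, $\mu_{ij}(t)=\mu_j(t^*)$ if and only if $\phi_j(t)=\phi_j(t^*)$. We estimate this contrast and use Lemma 2.1 to pass from differences of $\phi_j$ to $\phi_j$ itself.

Split the sample into three nearly equal parts. For any subsample, let $Z_x(t)$ be the response whose index is nearest to $t$ among the observations with $\mathbf X=x$. Set $Z_x=0$ if there are none. Put
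$$\delta_0=n^{-2/5}\log n,\qquad \delta_1=n^{-1/5}\log n,\qquad N=\lceil n^{2/(4r+1)}\rceil,\qquad K_0=\lceil c_*K\rceil,$$
where $c_*\in(0,1)$ is a small constant fixed in Lemma 2.4.

*Step 1: pilot fits.* Divide $[0,1]$ into $q=\lceil n^{1/5}\rceil$ equal cells, and divide the first part of the sample into $\lceil\log n\rceil$ nearly equal groups. For each $x$ and each cell, take the median over groups of the cell average of $Z_x$.

For each ordered $k$-tuple $A$, consider the parameters satisfying (A3)–(A5) with this $A$. From a fixed countable subset that is dense in the supremum norm, choose the first $(\widehat F,\widehat\phi)$ whose mean curves $\widehat\mu_x$ have all cell averages within $\delta_0$ of the medians. Discard $A$ if there is none.

*Step 2: contrasts.* Fix a retained $A$ and $j\notin A$, and relabel so that $A=(1,\dots,k)$. Put $\psi=\widehat\phi_0$ and $\widehat b_i=\widehat\phi_i$. Form $\ell,J_i,\mathcal H,\nabla,\mathcal R$ from $\widehat b$. For $y\in J_i$, write $t=\psi^{-1}(y)$ and $t_i=\psi^{-1}(y+\widehat b_i)$. Define $\widehat D\in\mathcal H$ and $\widehat Q\in L^2[0,1]$ by
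$$\widehat D_i(y)=\psi'(t_i)\left[\frac{Z_{ij}(t)-Z_j(t_i)}{\max\{\widehat\mu_j'(t_i),M^{-2}\}}-\frac{Z_i(t)-Z_0(t_i)}{\widehat\mu_0'(t_i)}\right],\qquad \widehat Q=Z_j-\frac{\widehat\mu_j'}{\widehat\mu_0'}(Z_0-\widehat\mu_0).$$
The second term in each expression corrects the pilot error to first order. The function $\widehat Q$ serves to check whether $\mu_j$ is an $s$-smooth function of $\mu_0$.

*Step 3: tests.* Let $\Pi$ project each $L^2(J_i)$ onto the step functions with $N$ equal steps. Let $\mathcal W$ be the corresponding space of step functions on $[0,1]$. Let $\mathcal V$ consist of the functions $P\circ\widehat\mu_0$, where $P$ is a continuous piecewise polynomial of degree $\lceil s\rceil$ on $K_0$ equal subintervals of $\widehat\mu_0([0,1])$. Let $\mathcal P$ be the orthogonal projection onto $(\mathcal V+\mathcal W)\ominus\mathcal V$, which has rank at most $N$. Put
$$\widehat\Xi=\big(\Pi\widehat D/\eta_n,\ \mathcal R\widehat D/\varrho,\ \mathcal P\widehat Q/\varrho\big).$$
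Compute copies $\widehat\Xi_2,\widehat\Xi_3$ from the second and third parts of the sample. For a constant threshold $h$, declare $j$ varying if $\langle\widehat\Xi_2,\widehat\Xi_3\rangle>h$ for some retained $A$ not containing $j$. The remaining indices form $\widehat S_1$.

The rule uses $r,s,M$ and $\mathcal B$. It does not use the link, the variance function, the design density or the positions of the constant coefficients.

### 2.3. Asymptotic Results

We begin with the lower bounds.

**2.2. Theorem.** *Let $b\in\mathcal B\subset\mathcal B_0$.*

- *(i) For large $n$, $\rho_n^*(\mathcal B)\ge c\eta_n$. This remains true if $F=F_0$ is known.*
- *(ii) For all $n,m\ge1$, $\rho_n^*(\mathcal B)\ge c\min\{m^{-s},\,n^{-1/2}/\epsilon_m(b)\}$, where $1/0=\infty$.*
- *(iii) If $k=5$ and $b$ is badly approximable, then $\rho_n^*(\mathcal B)\ge c(\sqrt{\log n}/n)^{2s/(4s+1)}$ for $n\ge n_0(b)$.*

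*Proof.* Let $\beta\in[0,1/2]$. Let $f$ be smooth on $\mathbb R$ with $f(0)=f(1)=0$ and $\|f\|_{(s)}$ small, and put $G(y)=y+f(y)$. Define the parameter $\vartheta_f$ by
$$F=F_0\circ G^{-1},\qquad \phi_0=G,\qquad \phi_i=b_i\ \ (1\le i\le k),\qquad \phi_{k+1}(t)=\beta+f(t+\beta)-f(t),$$
with all other coefficients zero. Since $G^{-1}-\mathrm{id}=-f\circ G^{-1}$, we have $\|F-F_0\|_{(s)}\le C\|f\|_{(s)}$. Thus (A2)–(A5) hold when $\|f\|_{(s)}$ is below a fixed constant. Under $\vartheta_0$, the set $S_2$ is empty.

Write $y=t+\beta x_{k+1}$, $y^*=y+\sum_{i\le k}b_ix_i$ and $\mathcal Lf(x,t)=f(y)-f(y^*)$. The linear predictor under $\vartheta_f$ is $G(y^*)+\mathcal Lf$, while the mean under $\vartheta_0$ is $\mu^0=F_0(y^*)=F(G(y^*))$. Therefore the mean $\mu^f$ under $\vartheta_f$ satisfies
$$\mu^f-\mu^0=\big\{F_0'(y^*)+O(\|f\|_\infty+\|f'\|_\infty)\big\}\,\mathcal Lf. \tag{2.2}$$

Consider a prior on alternatives, and let $\mu,\widetilde\mu$ be the mean functions of two independent draws. Put $\Delta=(\mu-\mu^0)(\widetilde\mu-\mu^0)/V(\mu^0)$, which is bounded. For one observation, given $(\mathbf X,T)$, the product of the two likelihood ratios has null expectation $1+\Delta$ in the Bernoulli family and $e^\Delta$ in the other two. Hence the divergence of the mixture from $\vartheta_0$ satisfies
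$$1+\chi^2\le E\exp\{nE_{\mathbf X,T}(\Delta+C\Delta^2)\}. \tag{2.3}$$
The two error probabilities of any test sum to at least $1-\sqrt{\chi^2}/2$. It therefore suffices to construct priors with small $\chi^2$ on which $\|\gamma_{k+1}\|$ has the stated order.

Below, $c_1$ is a small constant, the $\sigma_l$ are independent random signs, and $B\ne0$ is a smooth function supported in $(1/2,1)$ with $\int B=0$.

(i) This is Ingster's construction [5]. Take $\vartheta_0$ with $\beta=0$, and replace $\phi_{k+1}$ by $a\sum_{l=0}^{N-1}\sigma_lB(Nt-l)$, where $a=c_1N^{-r}$. Then $\|\gamma_{k+1}\|=a\|B\|$ and
$$E_{\mathbf X,T}(\Delta+C\Delta^2)=\sum_l\sigma_l\widetilde\sigma_l\Gamma_l+O(a^3),$$
with nonrandom $0\le\Gamma_l\le Ca^2/N$. So (2.3) is at most $\exp(Cn^2a^4/N+Cna^3)\le\exp(Cc_1^4+o(1))$.

(ii) Put $\ell=|b_1|$, $\xi=2\pi m/\ell$, $\beta=\ell/(2m)$ and $a=c_1\min\{m^{-s},n^{-1/2}/\epsilon_m(b)\}$. Use the single alternative given by
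$$f(y)=a\{\cos(\xi(y-\tfrac12))-\cos(\xi/2)\}.$$
Then $\|f\|_{(s)}\le Cc_1$ and $\phi_{k+1}(t)=\beta-2a\cos(\xi(t-\frac12))$. Since $\xi\ge4\pi$, we have $\|\gamma_{k+1}\|\ge a$. On the other hand, $|\mathcal Lf|\le2\pi ka\,\epsilon_m(b)$. By (2.2), the bound (2.3) is at most $\exp(Cc_1^2)$.

(iii) We embed many disjoint four-dimensional grids in the circle, in the manner of a Rokhlin tower, and place a wave of random frequency on each. Let
$$K=\lceil(n/\sqrt{\log n})^{2/(4s+1)}\rceil,\quad a=c_1K^{-s},\quad L=\lfloor K^{1/12}\rfloor,\quad \ell=|b_1|,\quad \beta=\frac{\ell}{2K},$$
and put $\theta=(b_2,\dots,b_5)/\ell$ and $\Lambda=\{0,\dots,L\}^4$.

*The towers.* The tower over $w\in\mathbb R/\mathbb Z$ is the union of the arcs $w+z\cdot\theta+[0,1/K)$, $z\in\Lambda$. By (D3) these arcs are disjoint for large $n$, because $L^{-4}\gg1/K$.

Choose a maximal family of disjoint towers, over $w_1,\dots,w_R$. Disjointness gives $R\le K/L^4$. By maximality, every point of the circle is within $1/K$ of some $w_l+z\cdot\theta$ with $z\in\{-L,\dots,L\}^4$. Hence $R\ge K/\{2(2L+1)^4\}$. Delete the at most two towers containing $0$ or $1/\ell$. We still have $R\asymp K/L^4$.

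*The prior.* For $\mathbf m\in\{1,\dots,L-1\}^4$, let $h_{\mathbf m}(z)=\prod_{i=1}^4\sin(\pi m_iz_i/L)$, which vanishes on the boundary of $\Lambda$. Define
$$f_{l,\mathbf m}(y)=a\,h_{\mathbf m}(z)B(K\zeta)\quad\text{if }\ y/\ell\equiv w_l+z\cdot\theta+\zeta\pmod1,\quad z\in\Lambda,\ 0\le\zeta<1/K,$$
and $f_{l,\mathbf m}(y)=0$ otherwise. Draw independent frequencies $\mathbf m_l$ with probabilities $P_{\mathbf m}=\|\mathbf m\|^{-4}/\Sigma$, where $\Sigma=\sum_{\mathbf m}\|\mathbf m\|^{-4}\asymp\log n$. Put $f=\sum_l\sigma_lf_{l,\mathbf m_l}$. The bumps are disjoint, so $\|f\|_{(s)}\le Cc_1$. Also $f(0)=f(1)=0$.

*Separation.* If $f(t+\beta)\ne0$, then $t/\ell$ lies in the first half of an arc, so $f(t)=0$. Therefore
$$\int_0^1\{f(t+\beta)-f(t)\}^2dt\ge\int_0^\ell f^2=\ell a^2\|B\|^2R(L/2)^4/K\ge ca^2.$$
The integral of $f(t+\beta)-f(t)$ over $[0,1]$ is $O(a/K)$. Hence $\|\gamma_{k+1}\|\ge ca$.

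*Divergence.* Define the positive semidefinite form
$$\Gamma(f,\widetilde f)=E_{\mathbf X,T}\big[F_0'(y^*)^2\,\mathcal Lf\,\mathcal L\widetilde f/V(\mu^0)\big].$$
By (2.2), the exponent in (2.3) is $n\Gamma(f,\widetilde f)+O(na^3K)$. Here $na^3K\le CK^{3/2-s}\sqrt{\log n}\to0$.

We have $y^*/\ell\equiv y/\ell+(x_2,\dots,x_5)\cdot\theta\pmod 1$. Since $h_{\mathbf m}$ vanishes on the boundary of $\Lambda$, the function $\mathcal Lf_{l,\mathbf m}$ vanishes unless $y/\ell$ lies in the $l$th tower. Different towers are thus $\Gamma$-orthogonal. Write $\Gamma_l$ for the matrix with entries $\Gamma(f_{l,\mathbf m},f_{l,\widetilde{\mathbf m}})$. These entries are $O(a^2L^4/K)=o(1/n)$. Using $\cosh x\le1+x^2$ for $|x|\le1$, we obtain
$$E\,e^{n\Gamma(f,\widetilde f)}\le\exp\Big\{n^2\sum_l\|P^{1/2}\Gamma_lP^{1/2}\|_{HS}^2\Big\},\qquad P=\operatorname{diag}(P_{\mathbf m}). \tag{2.4}$$

The $h_{\mathbf m}$ are orthogonal eigenvectors of the Dirichlet Laplacian of the grid $\Lambda$. Their squared norms equal $(L/2)^4$, and their eigenvalues are at most $\pi^2\|\mathbf m\|^2/L^2$. Let $\bar f=\sum u_{\mathbf m}f_{l,\mathbf m}$ and $\bar h=\sum u_{\mathbf m}h_{\mathbf m}$. By (A1), periodicity and telescoping,
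$$\Gamma(\bar f,\bar f)\le C\sum_{i=2}^5\int_0^\ell\{\bar f(y+b_i)-\bar f(y)\}^2dy\le\frac{Ca^2}K\sum_{z\sim z'}\{\bar h(z)-\bar h(z')\}^2\le\frac{Ca^2L^2}K\sum_{\mathbf m}\|\mathbf m\|^2u_{\mathbf m}^2,$$
where $z\sim z'$ runs over the edges of $\Lambda$. The Hilbert–Schmidt norm is monotone on positive semidefinite matrices, so
$$\|P^{1/2}\Gamma_lP^{1/2}\|_{HS}^2\le\frac{Ca^4L^4}{K^2}\sum_{\mathbf m}P_{\mathbf m}^2\|\mathbf m\|^4=\frac{Ca^4L^4}{K^2\Sigma}.$$
The exponent in (2.4) is therefore at most $Cn^2a^4/(K\log n)\le Cc_1^4$. □

For the upper bound, let $D,Q,\Xi$ be obtained from $\widehat D,\widehat Q,\widehat\Xi$ by replacing every $Z_x$ with $\mu_x$. In the next three results, (A2) may be replaced by $\operatorname{Var}(Y|\mathbf X,T)\le M$.

**2.3. Lemma.** *Assume (A1)–(A5). There is an event $\Omega$, determined by the first part of the sample, with $\Pr(\Omega)\to1$ uniformly, on which the tuple in (A5) is retained and every pilot fit satisfies*
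$$\max_x\|\widehat\mu_x-\mu_x\|_\infty\le C\delta_0,\qquad \max_x\|\widehat\mu_x'-\mu_x'\|_\infty\le C\delta_1. \tag{2.5}$$
*Moreover, conditionally on the first part,*
$$E\big(\langle\widehat\Xi_2,\widehat\Xi_3\rangle-\|\Xi\|^2\big)^2\le C(1+\|\Xi\|^2). \tag{2.6}$$

*Proof.* Consider a subsample of size $n'$ and a pattern $x$. Let $I(t)$ be the nearest-neighbour cell containing $t$, or $[0,1]$ if the pattern does not occur. If $|I(t)|>2a$, then $[t-a,t]$ or $[t,t+a]$ lies in $I(t)$ and so contains at most one design point with this pattern. This has probability at most $Ce^{-cn'a}$. Hence $E|I(t)|^l\le C(n')^{-l}$ for $l=1,2$.

Given the design, the bias of $Z_x(t)$ is at most $C|I(t)|$. By Cauchy–Schwarz on each cell, the conditional variance of $\langle Z_x,\zeta\rangle$ is at most $M\int\zeta^2(t)|I(t)|\,dt$. Thus
$$E\langle Z_x-\mu_x,\zeta\rangle^2\le C\|\zeta\|^2/n'\qquad\text{for all }\zeta\in L^2[0,1]. \tag{2.7}$$

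By (2.7), each group's cell average in Step 1 misses its target by more than $\delta_0/2$ with probability $O(1/\log n)$. Each median does so with probability $o(1/n)$. Let $\Omega$ be the event that no median does. On $\Omega$, the true tuple is retained.

On $\Omega$, the function $f=\widehat\mu_x-\mu_x$ has cell averages bounded by $2\delta_0$, and $f'$ is Lipschitz. Comparing adjacent cells gives $\|f'\|_\infty\le4q\delta_0+C/q$. It follows that $\|f\|_\infty\le2\delta_0+\|f'\|_\infty/q\le C\delta_0$. This proves (2.5).

Now condition on the first part. Let $\xi_2,\xi_3$ be the two independent copies of $(\widehat D-D,\widehat Q-Q)$. They are bounded linear images of $(Z_x-\mu_x)_x$, so $E\langle\xi_l,\zeta\rangle^2\le C\|\zeta\|^2/n$. Write $\Xi=\mathcal A(D,Q)$. By Lemma 2.1,
$$\|\mathcal A^*\mathcal A\|_{HS}\le C(\sqrt N/\eta_n^2+\nu/\varrho^2)\le Cn.$$
The difference in (2.6) equals $\langle\xi_2+\xi_3,\mathcal A^*\Xi\rangle+\langle\xi_2,\mathcal A^*\mathcal A\xi_3\rangle$. The second moments of these two terms are at most $C\|\mathcal A\|^2\|\Xi\|^2/n$ and $C\|\mathcal A^*\mathcal A\|_{HS}^2/n^2$. This gives (2.6). □

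The next lemma shows that the errors caused by the pilot fit are negligible even after division by the small numbers $\epsilon_m$.

**2.4. Lemma.** *Assume (A1)–(A5), $K\to\infty$ and $\delta_1/\epsilon\to0$. For a sufficiently small constant $c_*$, the following statements hold on $\Omega$ for every retained $A$ and every $j\notin A$.*

- *(i) If $j\in S_1$, then $\|\Xi\|\le C$ for large $n$.*
- *(ii) For every $H_1\ge1$ there is $H$ such that, for large $n$, the conditions $A\subset S_1$ and $\|\gamma_j\|\ge H\varrho$ imply $\|\Xi\|>H_1$.*

*Proof.* All remainders below are uniform in the parameter and in the pilot fit. For $\|f\|_{(r)}\le C$ on an interval of length in $[1/2,1]$, we use the standard interpolation inequalities
$$\|f'\|\le C\|f\|^{1-1/r},\qquad \|f\|_\infty\le C\|f\|^{4/5}. \tag{2.8}$$
The second uses only smoothness of order two.

The function $\omega=\psi'/\phi_0'$ is Lipschitz and bounded away from zero and infinity. Choose the constant $\beta$ so that
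$$u=\phi_j-\beta,\qquad v=(\omega u)\circ\psi^{-1}$$
satisfy $\int_0^\ell v=0$. Then $|\beta|\le1$, and $u=0$ if $j\in S_1$. Put $U=\|u\|$, so that $U\ge\|\gamma_j\|$ and $U\asymp\|v\|$. Define $d\in\mathcal H$ by $d_i(y)=u(t)-u(t_i)$. Each $d_i$ has bounded Hölder norm of order $r$.

*Expansion of $D$.* Since $\widehat\mu_i(t)=\widehat\mu_0(t_i)$, (2.5) shows that $e=\lambda_i(t)-\lambda_0(t_i)$ is $O(\delta_0)$. Also $\lambda_{ij}(t)-\lambda_j(t_i)=e+d_i$. Hence $D_i=W_i(e+d_i)-W_i^0e$, where
$$W_i=\frac{\psi'(t_i)\int_0^1F'(\lambda_j(t_i)+z(e+d_i))\,dz}{\max\{\widehat\mu_j'(t_i),M^{-2}\}},\qquad W_i^0=\frac{\psi'(t_i)\int_0^1F'(\lambda_0(t_i)+ze)\,dz}{\widehat\mu_0'(t_i)}.$$
We have $\mu_0'=F'(\lambda_0)\phi_0'$, $\mu_j'=F'(\lambda_j)(\phi_0'+u')$ and $F'(\lambda_j)\phi_0'\ge M^{-2}$. Put $R_i=\delta_1+|d_i|+|u'(t_i)|$. Then (2.5) gives $W_i^0=\omega(t_i)+O(\delta_1)$ and
$$c\le W_i\le C,\qquad W_i=\omega(t_i)+O(R_i),\qquad D_i=W_id_i+O(\delta_0R_i). \tag{2.9}$$

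*Expansion of $Q$.* Put $\Phi(\cdot)=F(g(\cdot)+\beta)$ and $w=\int_0^1F'(\phi_0+\beta+zu)\,dz$. The function $w$ is Lipschitz with values in $[1/M,M]$. The function $\Phi$ has bounded Hölder norm of order $s$ on $F([-1,2])$, which contains the range of $\widehat\mu_0$ for large $n$. We have
$$\mu_j=\Phi(\mu_0)+wu,\qquad \widehat\mu_j'/\widehat\mu_0'=\Phi'(\mu_0)+O(\delta_1+|u|+|u'|).$$
Taylor's formula and spline approximation (Schumaker 1981[14]) now give
$$Q=\Phi\circ\widehat\mu_0+wu+O\big(\delta_0(\delta_1+|u|+|u'|)\big),\qquad \operatorname{dist}(\Phi\circ\widehat\mu_0,\mathcal V)\le CK_0^{-s}. \tag{2.10}$$

*Proof of (i).* Here $u=0$, so $\|D\|\le C\delta_0\delta_1=o(n^{-1/2})$ and $\|\mathcal PQ\|\le CK_0^{-s}+o(n^{-1/2})$. The claim follows from $\|\mathcal R\|\le C/\epsilon$ and $\epsilon\varrho\ge n^{-1/2}$.

*Proof of (ii).* Suppose that $U\ge H\varrho$ with $H\ge1$, and that $\|\Xi\|\le H_1$. We derive a contradiction for large $H$.

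For large $n$ we have $\epsilon\ge n^{-1/5}$ and $\epsilon U\ge n^{-1/2}$. By (2.8), $\|u'\|\le CU^{1/2}\le Cn^{7/20}\epsilon U$. Since $7/20<16/45$,
$$\delta_0\delta_1+\delta_1U+(\delta_0+n^{-16/45})\|u'\|=o(\epsilon U). \tag{2.11}$$

The pilot satisfies $\widehat\mu_i'(t)/\psi'(t)=\widehat\mu_0'(t_i)/\psi'(t_i)$. Because $A\subset S_1$, we also have $\mu_i'=F'(\lambda_i)\phi_0'$. By (2.5),
$$F'(\lambda_i(t))/\omega(t)=F'(\lambda_0(t_i))/\omega(t_i)+O(\delta_1).$$
As $e=O(\delta_0)$, it follows that $\omega(t)-\omega(t_i)=O(\delta_1)$. Therefore
$$(\nabla v)_i=\omega(t_i)d_i+O(\delta_1|u(t)|). \tag{2.12}$$

First we control the high frequencies of $v$. Since $U\ge HN^{-r}$, Poincaré's inequality and (2.8) give
$$\operatorname{dist}(wu,\mathcal W)\le CU^{1-1/r}/N\le CH^{-1/r}U.$$
Let $S$ be the projection of $wu$ onto $\mathcal V$. By (2.10) and (2.11),
$$\|wu-S\|\le\|\mathcal P(wu)\|+\operatorname{dist}(wu,\mathcal W)\le H_1\varrho+CK_0^{-s}+CH^{-1/r}U+o(U).$$
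The inverse inequalities for piecewise polynomials give $\|S\|_\infty\le CK_0^{1/2}U$ and $\|S'\|\le CK_0U$. Lemma 2.1 with $v_1=(\omega S/w)\circ\psi^{-1}$ yields
$$U\le C(\|\mathcal R\nabla v\|+\|\nabla v\|)+C\Big\{\frac{H_1+c_*^{-s}}H+H^{-1/r}+c_*^{1/2}+o(1)\Big\}U,$$
where $C$ does not depend on $c_*$, $H$ or $H_1$. Fix $c_*$ small and then take $H$ large. We obtain
$$U\le C(\|\mathcal R\nabla v\|+\|\nabla v\|). \tag{2.13}$$

Next we show that $d$ is small. By (2.12) and (2.13), $\epsilon U\le C(\|d\|+\delta_1U)$, and hence $\epsilon U\le C\|d\|$. Then (2.9) and (2.11) give $\|D-Wd\|=o(\|d\|)$, where $Wd=(W_id_i)_i$. Since $\Pi(W\,\Pi d)=(\Pi W)(\Pi d)$ and $W_i\ge c$,
$$\|\Pi(Wd)\|\ge c\|d\|-C\|d-\Pi d\|\ge c\|d\|-C\|d\|^{1-1/r}/N.$$
Thus either $\|d\|\le CN^{-r}$ or $\|d\|\le C\|\Pi D\|$. In both cases, using (2.8) and $\eta_n\le n^{-4/9}$,
$$\|d\|\le CH_1\eta_n,\qquad \|d\|_\infty\le CH_1n^{-16/45}. \tag{2.14}$$

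Finally, (2.9) and (2.12) give
$$\|D-\nabla v\|\le C\big\{\delta_1U+(\delta_0+\|d\|)(\delta_1+\|d\|_\infty)+(\delta_0+\|d\|_\infty)\|u'\|\big\}.$$
By (2.14), $\|d\|\le\delta_0$ and $\|d\|_\infty\le\delta_1$ for large $n$. So (2.11) and (2.14) show that the right side is $o(\epsilon U)$. Inserting this into (2.13), we get
$$U\le C(\|\mathcal RD\|+\|d\|)+o(U)\le CH_1\varrho+o(U).$$
This contradicts $U\ge H\varrho$ when $H>2CH_1$. □

**2.5. Theorem.** *(Selection Guarantee). Suppose that $K\to\infty$ and $\epsilon\,n^{1/5}/\log n\to\infty$. There are constants $h$ and $H$ such that, for large $n$,*
$$\sup_{\Theta(\mathcal B,H\varrho)}\Pr(\widehat S_1\ne S_1)\le\alpha.$$
*In particular, $\rho_n^*(\mathcal B)\le H(\eta_n+K^{-s}+\sqrt{\nu/n})$.*

*Proof.* Condition on the first part of the sample and work on $\Omega$. If $j\in S_1$, then Lemma 2.4(i), (2.6) and Chebyshev's inequality show that each test of $j$ rejects with probability at most $C/h^2$.

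If $j\in S_2$, use the true tuple $A$ of (A5), which is retained and does not contain $j$. Lemma 2.4(ii) with $H_1^2=2h$ gives $\|\Xi\|^2>2h$. By (2.6), this test fails to reject with probability at most $C/h$. The number of tests is bounded, so it remains to take $h$ large. □

The two sides now match.

**2.6. Theorem.** *(Minimax Rate). Let $k\ge2$, $p\ge k+1$ and $s\ge r\ge2$ be fixed, and let $\mathcal B$ be any fixed nonempty subset of $\mathcal D(\tau_k,\kappa)$, $\kappa>0$. In the model (A1)–(A6),*
$$\rho_n^*(\mathcal B)\asymp n^{-2r/(4r+1)}+\begin{cases}n^{-s/(2s+2/(k-1))},&k=2,3,4,\\[2pt] (\sqrt{\log n}/n)^{2s/(4s+1)},&k=5,\\[2pt] 0,&k\ge6.\end{cases}$$

*Proof.* Apply (D1) with $K=n^{1/(2s+2\tau_k)}$. Theorem 2.2(ii) then gives, for every $b\in\mathcal B_0$,
$$\rho_n^*(\{b\})\ge cn^{-s/(2s+2\tau_k)}. \tag{2.15}$$
Together with parts (i) and (iii) of Theorem 2.2, this proves the lower bound.

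For the upper bound, suppose more generally that $\mathcal B\subset\mathcal D(\tau,\kappa)$ with $\tau<2s/3$. This includes $\tau=\tau_k$. For $b\in\mathcal B$, let $\epsilon_{(l)}$ be the $l$th smallest of $\epsilon_1(b),\dots,\epsilon_K(b)$. Among zero and the $l$ frequencies with the smallest values, two differ by some $m$ with $1\le m\le K/l$. Then $\kappa m^{-\tau}\le\epsilon_m(b)\le2\epsilon_{(l)}$, so $\epsilon_{(l)}\ge(\kappa/2)(l/K)^\tau$. Consequently
$$\epsilon\ge\kappa K^{-\tau},\qquad \nu^2\le CK^{4\tau}\sum_{l\le K}l^{-4\tau}.$$
There are three cases.

- If $\tau>1/4$, then $\nu\le CK^{2\tau}$. Take $K\asymp n^{1/(2s+2\tau)}$.
- If $\tau=1/4$, then $\nu\le C\sqrt{K\log K}$. Take $K\asymp(n/\sqrt{\log n})^{2/(4s+1)}$.
- If $\tau<1/4$, then $\nu\le C\sqrt K$. Take $K\asymp n^{2/(4s+1)}$, so that $K^{-s}\le C\eta_n$.

In each case $\sqrt{\nu/n}\le CK^{-s}$. In the first case $K^\tau\asymp n^{\tau/(2s+2\tau)}$, and this exponent is below $1/5$ because $\tau<2s/3$. In the other two cases $K^\tau\le Cn^{1/18}$. Theorem 2.5 therefore applies and gives $\rho_n^*(\mathcal B)\le C(\eta_n+K^{-s})$. □

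Since $\alpha$ is arbitrary, selection consistency is attainable whenever $\rho$ is of larger order than this rate. Since $\mathcal B$ may be a single point, knowing the values of the $k$ effects does not improve the rate.

When $F=F_0$ is known, the rate is $\eta_n$. This follows from Theorem 2.2(i) and from Theorem 2.6 with $s=4r$ and a larger $M$. Under the conditions of Theorem 2.6, an unknown link therefore costs nothing in rate exactly when $(k-1)s\ge4r$, with the single exception $k=5$, $s=r$.

**2.7. Corollary.** *Consider the model (A1)–(A6) with $\mathcal B=\{b\}$, $b\in\mathcal B_0$.*

- *(i) $\rho_n^*(\{b\})\to0$ if and only if some ratio $b_i/b_1$ is irrational.*
- *(ii) For Lebesgue almost every $b$,*
$$\lim_{n\to\infty}\frac{-\log\rho_n^*(\{b\})}{\log n}=\min\Big\{\frac{2r}{4r+1},\ \frac{s}{2s+2/(k-1)}\Big\}.$$

*Proof.* (i) If all ratios are rational, then $\epsilon_m(b)=0$ for some $m$, and Theorem 2.2(ii) gives a positive lower bound free of $n$. Otherwise every $\epsilon_m(b)$ is positive, and Theorem 2.5 applies with $K\to\infty$ slowly enough that $\varrho\to0$.

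(ii) The lower bound on $\rho_n^*$ follows from (2.15) and Theorem 2.2(i). For the upper bound, combine (D2) with the general bound in the preceding proof and let $\tau\downarrow\tau_k$. □

## 3. Examples

**Example 1.** Consider the logistic model
$$\operatorname{logit}\Pr(Y=1|\mathbf X,T)=T+\tfrac14X_1+\tfrac12X_2+\tfrac18X_3,$$
in which all three effects are constant. Let $G(y)=y+a(\cos8\pi y-1)$ with $a>0$ small. Under the increasing analytic link $g=G\circ\operatorname{logit}$, the same distribution satisfies
$$g\big(\Pr(Y=1|\mathbf X,T)\big)=G(T)+\tfrac14X_1+\tfrac12X_2+\big(\tfrac18-2a\cos8\pi T\big)X_3.$$
No sample size can decide whether the third effect varies.

**Example 2.** Let $b_i=2^{(i-1)/k}/4$ for $i=1,\dots,k$. This vector is badly approximable by (D2). For $r=s=2$ and $k=2,\dots,6$, the minimax rates are
$$n^{-1/3},\qquad n^{-2/5},\qquad n^{-3/7},\qquad n^{-4/9}(\log n)^{2/9},\qquad n^{-4/9}.$$
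The corresponding known-link condition in [15] is $\|\gamma_j\|\gg n^{-2/5}$. For $r=2$ and $k=2,3,4$, the rate $n^{-4/9}$ is attained exactly when $s\ge8$, $s\ge4$ and $s\ge8/3$, respectively.

**Example 3.** Irrationality alone gives no rate. Let $a_n\to0$, and let $c$ be the constant in Theorem 2.2(ii). For each $n_0$, consider the set of $b\in\mathcal B_0$ such that
$$c\min\{m^{-s},n^{-1/2}/\epsilon_m(b)\}>a_n\quad\text{for some }m\ge1\text{ and }n\ge n_0.$$
This set is open in $\mathcal B_0$, and it is dense because it contains every $b$ with rational ratios. The vectors with rational ratios form a meagre set. By Baire's theorem, some $b$ with an irrational ratio therefore lies in all these open sets. For this $b$, we have $\rho_n^*(\{b\})\to0$, yet $\rho_n^*(\{b\})>a_n$ infinitely often.

## 4. Conclusions

Under (A1)–(A6), constant effects can replace knowledge of the link in structure identification. How well they do so depends on their number and on how closely their ratios can be approximated by rationals. For badly approximable ratios, the minimax rate is determined up to constants, including the logarithmic factor at $k=5$.

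The analysis assumes a fixed number of binary covariates, an increasing baseline and known smoothness orders. It does not cover designs with a continuous covariate, such as the full burn data. The procedure establishes attainability, and no claim is made about its computational cost.
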